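# Recovering the Decomposition in Decomposition-Invariant Conditional Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition-invariant Frank-Wolfe methods converge quickly when the optimum is a convex combination of $s$ vertices, but they never produce such a combination. We ask what it costs to get one back. The iterates do not supply it: we show that one away-step of the algorithm of Bashiri and Zhang (2017) can raise the number of vertices needed from $2k+1$ to $2^k$, even for a well-conditioned objective. Nevertheless, we recover an $\epsilon$-accurate decomposition with $O((sW)^3\log m\log\frac1\epsilon)$ linear optimizations on any polytope with $m$ inequalities, where $W$ is the largest ratio of two positive vertex slacks of one constraint. The bound is free of the diameter and of the weights of the $s$ vertices. On simplex-like polytopes $W=1$, and there we remove the accuracy as well: $s^{O(1)}\log n$ vertices can be found in polynomial time, and they decompose an exactly given point exactly.

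## 1 Introduction

The Frank-Wolfe (FW) algorithm [1] is valued for two reasons. It needs only linear optimization over the domain, and its $t$-th iterate comes as a convex combination of $t$ vertices [2]. The combination is often the real output, for example a schedule of matchings or a distribution over labelings. Active-set variants keep it and converge linearly [3], but at rates that grow with the dimension.

[4] discarded the active set and took away-steps over the whole face containing the iterate. [5] extended this from simplex-like polytopes (SLPs) to general ones, and expressed the rates through the *cardinality* $s$ of the optimum, the least number of vertices whose convex hull contains it. [6] gave an affine-invariant analysis, and [7] recently removed the explicit dimension factor on general polytopes.

However, these methods benefit from $s$ vertices that they never exhibit. To our knowledge it has not been asked whether their iterates are still sparse, or whether the sparsity behind their rates can be turned into a short decomposition.

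Existing decomposition methods do not settle this (Table 1). Approximate Carathéodory algorithms need $1/\epsilon^2$ vertices in general, and their linear rates depend on the distance to the boundary or on the polytope's conditioning [8–10]. Guarantees in terms of $s$ have been studied for flows [11–13] and for doubly stochastic matrices with constant $s$ [14]. For flows they lose a power of $1/\epsilon$, or involve a graph parameter that $s$ does not bound.

| Method | Applies to | Number of vertices |
|---|---|---|
| Carathéodory | all SLPs | face dimension $+1$, up to $n+1$ even if $s=2$ |
| [8–10] | all SLPs | $\epsilon^{-2}\log n$ |
| [9] | points at depth $r$ | $r^{-2}\log n\log\frac1\epsilon$ |
| [3] on least squares | all SLPs | $D^2\,\mathrm{Pw}^{-2}\log\frac D\epsilon$ |
| [11] | flows | $s\cdot\mathrm{poly}(1/\epsilon)$ |
| [13] | flows, denominator $q$ | parallel-width $\cdot\log q$ (exact) |
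| **Theorem 2** | all SLPs | $s^3\log n\log\frac1\epsilon$ |
| **Theorem 3** | all SLPs | $s^7\log s\log n$ (exact) |

Table 1: Vertices used, up to constants, to decompose a point of cardinality $s$ to $\ell_\infty$ accuracy $\epsilon$. $D$ is the diameter and Pw is the pyramidal width. The depth $r$ is not bounded below in terms of $s$.

We make three contributions. First, we show that decomposition invariance really gives up sparsity (§3.1). Over SLPs, the worst-case cardinality of the $t$-th iterate lies between $2^{\Omega(t)}$ and $2^{O(t\log t)}$.

Second, we recover a decomposition at a linear rate on any polytope, using only the FW-oracle (§3.3). The rate is governed by a linear programming surrogate of cardinality (§3.2), so the point only has to be *near* a sparse one.

Third, on SLPs we make the number of vertices independent of the accuracy and of the bit length of the input (§3.4). In §4 we combine these results with the rates of [5] to obtain sparse, explicitly decomposed solutions.

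## 2 Preliminaries and Algorithms

Let $\mathcal P=\{x\in\mathbb R^n:\langle a_k,x\rangle\le b_k\ \forall k\in[m],\ Cx=d\}$ be a polytope with more than one point. Following [5], each inequality is tight at some vertex, and its margin $g_k>0$ is its least positive slack at a vertex. Define the normalized slacks $S_k(x)=(b_k-\langle a_k,x\rangle)/g_k$, and let the integer $W$ bound them on $\mathcal P$. Then

$$\mathcal P=\{x\in\operatorname{aff}\mathcal P:S(x)\ge0\},\qquad S_k(v)\in\{0\}\cup[1,W]\ \text{ for every vertex } v.\tag{1}$$

The algorithm needs only an affine map $S$ satisfying (1).

An SLP is a polytope $\{x\in[0,1]^n:Cx=d\}$ with binary vertices. For an SLP we take $S(x)=(x,\mathbf 1-x)$, so $W=1$ and $m=2n$. If the vertices are instead half-integral, doubling this map gives $W=2$.

The *lift* of $x$ is $\hat x=(1,S(x))$. Coordinate $0$ of a vector in $\mathbb R^{1+m}$ is called its *mass*. Let $\mathcal K=\{\mu\hat z:\mu\ge0,\ z\in\mathcal P\}$.

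**Property 1.** *A linear combination of lifts of points of $\mathcal P$ lies in $\mathcal K$ whenever it is entrywise nonnegative. Every linear relation among lifts also holds among the points.*

*Proof.* Let $R=\sum_jc_j\hat x_j\ge0$ and $e=\sum_jc_jx_j$. If $R_0>0$, then $z=e/R_0$ lies in $\operatorname{aff}\mathcal P$ and $\hat z=R/R_0\ge0$, so $z\in\mathcal P$. If $R_0=0$, then for $x\in\mathcal P$ and every $t>0$ the point $x+te$ lies in $\operatorname{aff}\mathcal P$ and has lift $\hat x+tR\ge0$. Boundedness forces $e=0$, and hence $R=0$. This case also proves the second claim. ∎

So we may subtract weighted vertices from $\hat x$ as long as no entry turns negative. The difficulty is that a careless subtraction can leave a remainder of huge cardinality. Algorithm 1 therefore protects an amount $\tau$ of every slack, and lowers $\tau$ in large jumps. Its inner loop is the multiplicative weights method for packing [15, 16].

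> **Algorithm 1: Decomposition by scaling**
>
> **Input:** $x\in\mathcal P$, an integer $s\ge1$, and $\epsilon>0$.
>
> 1. Set $\rho=3sW$, $\lambda=1/(5\rho)$, $L=\lceil\ln m\rceil$ and $R=\hat x$. Let $J\ge0$ be the least integer with $7\epsilon\rho^J\ge1$.
> 2. For $j=J-1,\dots,0$, set $\tau=\rho^j\epsilon/s$, and run steps 3–6 if $R_0>7s\tau$.
> 3. Set $M=R_0-3s\tau$, $w=\lambda\tau/(2WL)$ and $T=\lceil(R_0-7s\tau)/w\rceil$.
> 4. Call $k\in[m]$ *frozen* if $S_k(x)\le2\tau$, and *free* otherwise. For frozen $k$ set $\phi_k=mW+1$. For free $k$ set $\phi_k=1$ and $p_k=\min\{W,(R_k-2\tau)/M\}$.
> 5. For $t=1,\dots,T$: let the FW-oracle return a vertex $v_t$ minimizing $\sum_k\phi_kS_k(v)$, output $v_t$ with weight $w$, and multiply each free $\phi_k$ by $1+\lambda(S_k(v_t)-p_k)/W$.
> 6. Set $R\leftarrow R-w\sum_t\hat v_t$.

Each oracle call is accompanied by one product with the inequality matrix and one with its transpose. The matrix $C$ is never accessed, and vertices need not be stored once they are output.

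## 3 Analysis

We write $\operatorname{card}(x)$ for the cardinality of $x$. The following integrality argument underlies the pre-defined step sizes of [4, 5], and we use it twice.

**Lemma 1.** *Let $\mathcal P$ be an SLP, $R\in\mathcal K$, and $q$ a positive integer with $qR$ integral. Then $qR_0$ oracle calls write $R$ as a sum of $qR_0$ lifted vertices, each of weight $1/q$.*

*Proof.* Suppose $R=R_0\hat z$ with $R_0>0$. Let the vertex $v$ minimize $\sum_{k:R_k=0}S_k(v)$. The minimum is $0$, because $z$ attains that value. Since $\hat v$ is binary and the positive entries of $R$ are at least $1/q$, we have $R-\hat v/q\ge0$. By Property 1 we can repeat this until the mass is $0$, and then $R=0$. ∎

### 3.1 The Iterates Need Not Be Sparse

Recall AFW-2 from [5]. It starts at a vertex $x_1$. At $x_t$ it minimizes $\langle\nabla f(x_t),\cdot\rangle$ over $\mathcal P$ to get $v^+$, and maximizes it over the smallest face containing $x_t$ to get $v^-$. It then runs an exact line search along $v^+-x_t$ (a FW-step) or $x_t-v^-$ (an away-step), whichever has the more negative slope. Let $f$ be $\beta$-smooth and $\alpha$-strongly convex, and set $\kappa=\beta/\alpha$.

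**Example 1.** Let $N=2^k-1$, and consider $\{y\in\mathbb R^{2N}_+:y_i+y_{i+1}\le1\}$. Its vertices are the independent sets of a path, and slack variables make it an SLP.

On the face where $y_{2i-1}+y_{2i}=1$ for all $i$, the remaining constraints read $0\le y_2\le y_4\le\dots\le y_{2N}\le1$. This face is a simplex with $2^k$ vertices, so its relative interior points have cardinality $2^k$. One such point is given by $y_{2i}=i/2^k$.

Yet $y/2$ has cardinality at most $2k+1$. Expand its even entries in binary using $k$ sets of even nodes, as in Example 5 of [5]. Do the same for its odd entries, and put the remaining weight on $\mathbf 0$. A step away from the vertex $\mathbf 0$ takes $y/2$ to $y$.

It was known that removing paths from a flow can make the rest much harder to cover [12]. The next theorem shows that AFW-2 itself can make such a jump in a single step.

**Theorem 1.**

*(a) For every $k\ge2$ there are an SLP, a starting vertex, and an objective with $\kappa\le2$ on which AFW-2 takes $2k$ FW-steps and one away-step, and then stands at the optimum $x^*$. Moreover, $\operatorname{card}(x_{2k+1})\le2k+1$ and $\operatorname{card}(x_{2k+2})\ge2^k$.*

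*(b) On every SLP, $\operatorname{card}(x_t)\le t^{t/2+1}$.*

The proof is in Appendix A. On the instance in (a), a method that adds one vertex per iteration to a convex combination needs at least $2^k-1$ iterations to reach $x^*$. In particular, lower bounds that assume sparse iterates, such as the one in §7 of [4], do not automatically cover AFW-2.

### 3.2 A Linear Programming Surrogate of Cardinality

Call $R\in\mathcal K$ a *reserve* of $x$ at level $\tau$ if

$$\min\{S_k(x),\tau\}\le R_k\le S_k(x)\qquad\text{for all }k\in[m].$$

Let $\psi_x(\tau)$ be the least mass of such a reserve. It is the value of a linear program, in which $\hat x$ is always feasible.

**Lemma 2.** *Let $x,x^*\in\mathcal P$ with $\operatorname{card}(x^*)\le s$ and $\|S(x)-S(x^*)\|_\infty\le\delta$. Then $\psi_x(\tau)\le s\tau+s\delta$ for all $\tau>0$.*

*Proof.* Write $x^*=\sum_{l\le s}\gamma_lu_l$ with vertices $u_l$, and put

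$$R=\hat x-\sum_l(\gamma_l-\delta-\tau)_+\,\hat u_l.$$

Its mass is $\sum_l\min\{\gamma_l,\delta+\tau\}\le s(\delta+\tau)$. Fix $k\in[m]$. If nothing is subtracted from coordinate $k$, then $R_k=S_k(x)$. Otherwise some $l$ has $\gamma_l>\delta+\tau$ and $S_k(u_l)\ge1$. The amount subtracted is then at most $S_k(x^*)-\delta-\tau\le S_k(x)-\tau$, so $R_k\ge\tau$. Finally, $R\in\mathcal K$ by Property 1. ∎

**Remark 1.** The rates in [4, 5, 7] rest on the fact that a sparse point can be moved to any nearby point by exchanging little mass (Lemma 1 of [5]). A minimum reserve does this for all nearby points at once, since $\|S(y)-S(x)\|_\infty\le\tau$ implies $\hat x-R\le\hat y$. Theorem 2 is a converse for this uniform version: a point with small reserves has accurate sparse approximations.

### 3.3 Analysis for General Polytopes

The key is the size of the jump $\rho$. It is large enough that *every* reserve at the old level dominates an optimal reserve at the new one. So the choices made in one stage cannot harm the next.

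**Lemma 3 (One stage).** *Suppose $\psi_x(2\tau)\le3s\tau$, and the stage with parameter $\tau$ starts from a reserve at level $\rho\tau$ of mass at most $7s\rho\tau$. Then it ends with a reserve at level $\tau$ of mass at most $7s\tau$, after at most $630(sW)^3L$ oracle calls.*

*Proof.* If $R_0\le7s\tau$ there is nothing to prove, so assume otherwise. Then $M>0$.

*A comparison point.* Let $R^*$ be a reserve at level $2\tau$ with mass at most $3s\tau$. By (1), $R^*_k\le3sW\tau=\rho\tau$. Therefore

$$R_k^*\le\min\{S_k(x),\rho\tau\}\le R_k\qquad\text{for all }k\in[m].$$

The mass of $R-R^*$ is at least $M$. By Property 1, $R-R^*=M'\hat y$ for some $y\in\mathcal P$ and $M'\ge M$.

For frozen $k$ we have $R_k^*=S_k(x)\ge R_k$, so $S_k(y)=0$. For free $k$ we have $R^*_k\ge2\tau$, so $0\le S_k(y)\le p_k$.

*The potential.* We show by induction that $\Phi=\sum_{k\text{ free}}\phi_k$ stays at most $m$. The optimality of $v_t$ gives

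$$\sum_k\phi_kS_k(v_t)\le\sum_k\phi_kS_k(y)\le\sum_{k\text{ free}}\phi_kp_k\le mW.$$

By (1), a positive frozen slack would contribute at least $mW+1$ to the left side. So $v_t$ has none, and the frozen entries of $R$ do not change. The same display gives $\sum_{k\text{ free}}\phi_k(S_k(v_t)-p_k)\le0$, so the update does not increase $\Phi$.

*The load on a free constraint.* Let $z_t=(S_k(v_t)-p_k)/W\in[-1,1]$. We have $\ln(1+\lambda z_t)\ge\lambda z_t-\lambda^2z_t^2$ and $z_t^2\le(S_k(v_t)+p_k)/W$. Since $\phi_k\le m$ at the end,

$$L\ge\frac\lambda W\Big[(1-\lambda)\sum_tS_k(v_t)-(1+\lambda)Tp_k\Big].$$

By the choice of $w$, this yields

$$w\sum_tS_k(v_t)\le\frac{1+\lambda}{1-\lambda}\,Tw\,p_k+\tau.\tag{2}$$

Now $Tw\le R_0-7s\tau+w\le M-3s\tau$. Also $M\le7s\rho\tau$, which gives $3s\tau\ge2\lambda M$. Hence $Tw\le(1-2\lambda)M$. As $(1+\lambda)(1-2\lambda)\le1-\lambda$, the right side of (2) is at most $Mp_k+\tau\le R_k-\tau$.

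So every free entry of the new $R$ is at least $\tau$. The new mass $R_0-Tw$ lies in $[6s\tau,7s\tau]$. By Property 1, the new $R$ is a reserve at level $\tau$. Finally, $T\le R_0/w\le70s\rho^2WL=630(sW)^3L$. ∎

**Theorem 2.** *Suppose $\psi_x(\tau)\le s\tau+\epsilon$ for all $\tau>0$. Then Algorithm 1 outputs vertices $v_i$ and weights $w_i>0$ such that*

$$x=\sum_iw_iv_i+\mu z,\qquad z\in\mathcal P,\qquad 0\le\mu=1-\sum_iw_i\le7\epsilon.$$

*The number of oracle calls, and of vertices, is at most $630(sW)^3\lceil\ln m\rceil J$. For $\epsilon\le1$ we have $J\le\lceil\log(1/\epsilon)/\log(3sW)\rceil$.*

*The hypothesis holds whenever $\|S(x)-S(x^*)\|_\infty\le\epsilon/s$ for some $x^*\in\mathcal P$ of cardinality at most $s$.*

*Proof.* Initially $\hat x$ is a reserve at level $\rho^J\epsilon/s$, and its mass is $1\le7\epsilon\rho^J$. Every stage has $\tau\ge\epsilon/s$, so $\psi_x(2\tau)\le3s\tau$ and Lemma 3 applies inductively. The final $R$ lies in $\mathcal K$ and has mass at most $7\epsilon$. Property 1 transfers the identity from lifts to points. The last claim is Lemma 2. ∎

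If $s$ is unknown, try $s=1,2,4,\dots$ and abandon a run when a stage fails to end with a reserve. This costs a constant factor.

**Example 2 (Tightness in $\epsilon$).** On the cube, write $x=\int_0^1\mathbf 1[x>\theta]\,d\theta$. The part of this integral with $\theta$ within $\tau$ of $0$ or $1$ is a reserve, so $\psi_x(\tau)\le2\tau$ for *every* $x$. The hypothesis of Theorem 2 is thus much weaker than sparsity.

A combination of $t$ binary vectors has at most $2^t$ distinct entries. So the point $(1,\dots,n)/(n+1)$ needs at least $\log_2n$ vertices for any error below $1/(2n+2)$. Under this hypothesis, a logarithmic factor is therefore unavoidable.

### 3.4 Analysis for SLPs

On SLPs the weights in Algorithm 1 can be aligned with the denominator of the input, which makes the decomposition exact.

**Lemma 4.** *Let $\mathcal P$ be an SLP, $\operatorname{card}(x)\le s$, and $qx$ integral. Then $O\big(s^3\log(2n)\,(1+\log q/\log(3s))\big)$ oracle calls decompose $x$ exactly.*

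*Proof.* Run Algorithm 1 with $\epsilon=30s^2L/q$. Stage $j$ uses the weight $w=\rho^j/q$, so $qR$ stays integral. At the end $qR_0\le210s^2L$, and Lemma 1 decomposes $R$. ∎

The factor $\log q$ grows with the accuracy of $x$. It can be removed when $x$ is close to a sparse point.

**Theorem 3.** *Let $\mathcal P\subseteq\mathbb R^n$ be an SLP. Suppose we are given $s\ge2$, a rational $x\in\mathcal P$, and a rational $\nu\ge0$, such that $\|x-x^*\|_\infty\le\nu$ for some unknown $x^*\in\mathcal P$ of cardinality at most $s$.*

*In deterministic polynomial time and with $O(s^7\log s\log(2n))$ calls to the FW-oracle, one can compute a convex combination $\tilde x$ of that many vertices with*

$$\|\tilde x-x\|_\infty\le\Gamma\nu,\qquad\Gamma=2^{O(s^2\log^2s)}.$$

*In particular, the decomposition is exact when $\nu=0$.*

The proof is in Appendix A. It splits $\hat x$, up to an error of $\Gamma\nu$, into positive multiples of at most $s$ integer vectors. Each of these has $\mathrm{poly}(s)$ bits per entry and still has cardinality at most $s$, so Lemma 4 applies to it.

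The splitting follows Frank and Tardos [17]. Applied directly, their method would give $\mathrm{poly}(n)$ bits. We avoid this by running it on only $O(s\log s)$ adaptively chosen coordinates.

## 4 Application to Sparse Solutions

Now let $x^*$ minimize $f$ over $\mathcal P$, with $\operatorname{card}(x^*)\le s$. Let $H_1=\max_k\|a_k\|^2/g_k^2$, which is the first of the condition numbers $H_s$ of [5]. Note that $D^2H_1\ge1$.

**Corollary 1.** *Let $\epsilon\le\beta D^2$, and let $x\in\mathcal P$ satisfy $f(x)-f(x^*)\le\epsilon/(98\kappa D^2s^2H_1)$. Then $O\big((sW)^3\log m\,\log(2\beta D^2/\epsilon)\big)$ further oracle calls give a convex combination $\tilde x$ of that many vertices with $f(\tilde x)-f(x^*)\le\epsilon$.*

*Proof.* Put $\epsilon'=\sqrt{\epsilon/\beta}/(7D)$. Strong convexity gives

$$\|S(x)-S(x^*)\|_\infty\le\sqrt{H_1}\,\|x-x^*\|\le\epsilon'/s.$$

Apply Theorem 2 with $\epsilon'$, and give the leftover mass $\mu$ to the FW-vertex $v^+$ at $x$. Then $\tilde x=x+\mu(v^+-z)$ and $\langle\nabla f(x),v^+-z\rangle\le0$. By smoothness,

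$$f(\tilde x)\le f(x)+\tfrac\beta2\mu^2D^2\le f(x)+\tfrac\epsilon2\le f(x^*)+\epsilon.\qquad∎$$

The point $x$ can come from AFW-2 or from [7]. Since both converge linearly, the extra accuracy only changes the argument of a logarithm in their rates.

**Corollary 2.** *On an SLP with $s\ge2$, a convex combination of $O(s^7\log s\log(2n))$ vertices within $\ell_\infty$ distance $\epsilon<1$ of $x^*$ can be computed with*

$$O\big(\kappa sD^2\,(\log(\kappa D/\epsilon)+s^2\log^2s)+s^7\log s\log(2n)\big)$$

*oracle calls.*

*Proof.* By Theorem 1 of [5], the pairwise method with pre-defined steps has rational iterates with $\|x_t-x^*\|^2\le\kappa D^2\big(1-\frac1{16\kappa sD^2}\big)^{t-1}$. Run it until the distance is at most $\nu=\epsilon/(\Gamma+1)$, and apply Theorem 3. ∎

**Discussion and comparison.** For active-set methods [3], the guarantee on the number of vertices is the number of iterations. On the cube this is of order $\kappa n^2\log\frac1\epsilon$, or $n+1$ after Carathéodory reduction. In Corollary 2 the number of vertices does not depend on $\kappa$, $D$ or $\epsilon$, and the coefficient of $\log\frac1\epsilon$ in the oracle count is still that of [5].

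These bounds improve on Carathéodory's only when $s$ is small compared with the dimension. The optimization phase also still pays for $D^2$.

## 5 Future work

We do not claim that the exponents $3$ and $7$ are optimal, and we have not tested the algorithms numerically. The gap in Theorem 1 remains open. It would also be useful to remove the dependence on $W$ and $m$ for matroid and matching polytopes, where both are large.

## A Proofs

Auxiliary notation is local to each proof.

### Proof of Theorem 1(a)

We first work with a weighted Euclidean norm and remove the weights at the end. Fix $k$, and let $\omega>0$ be a sufficiently small rational. Constants in $O(\cdot)$ depend only on $k$.

*The polytope.* Let $N=2^k-1$ and $T=2k$. Let $\mathcal C$ be the polytope of Example 1, with the slacks $1-y_i-y_{i+1}$ included as coordinates. Take the product of $\mathcal C$ with the simplex $\{(c_0,\dots,c_T)\ge0:\sum_jc_j=1\}$. This is an SLP.

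For $b=0,\dots,k-1$, give multiplicity $2^b$ to each of the independent sets

$$\{2i:\text{bit $b$ of $i$ is }1\}\qquad\text{and}\qquad\{2i-1:\text{bit $b$ of $2^k-i$ is }1\},$$

where $i$ ranges over $[N]$. List them as $y^1,\dots,y^T$ with multiplicities $n_1,\dots,n_T$, so that $y^T$ consists of even nodes. Then $\sum_jn_j=2N$. The vector $\sum_jn_jy^j$ equals $i$ at node $2i$ and $2^k-i$ at node $2i-1$.

Let $y^0$ be the set of all odd nodes. Define the vertices $u_j=(e_j,y^j)$ for $0\le j\le T$, and $o=(e_0,\emptyset)$.

*The trajectory.* Put $\lambda_j=\omega n_j$ for $j\ge1$, and $\lambda_0=1-2N\omega$. Define

$$x_j=\frac{\sum_{i<j}\lambda_iu_i}{\sum_{i<j}\lambda_i}\quad(1\le j\le T+1),\qquad\bar x=x_{T+1},\qquad x^*=\bar x+\eta(\bar x-o),$$

where $1+\eta=1/(1-(N-1)\omega)$. All these points equal $u_0+O(\omega)$ entrywise. Also $x_1=u_0$, and $x_{j+1}$ lies strictly between $x_j$ and $u_j$.

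At $\bar x$ we have $y_{2i}=\omega i$ and $y_{2i-1}+y_{2i}=1-(N-1)\omega$. So at $x^*$ we have $y_{2i}=(1+\eta)\omega i$ and $y_{2i-1}+y_{2i}=1$. Hence $x^*$ is feasible, and its $\mathcal C$-component lies in the relative interior of the simplex face of Example 1. Thus $\operatorname{card}(x^*)\ge2^k$, while $\operatorname{card}(\bar x)\le2k+1$.

*The norm.* Let $\langle\cdot,\cdot\rangle_0$ be the standard inner product on all coordinates except $c_1,\dots,c_T$. For a vertex $v$, let $d(v)=\langle o-u_0,v-u_0\rangle_0$. This counts the coordinates in which both $o$ and $v$ differ from $u_0$.

All slack coordinates of $\mathcal C$ are $0$ at $u_0$ and $1$ at $o$. So $0\le d(v)\le d(o)$, and $d(v)=d(o)$ only if the independent set of $v$ is empty. The set $y^T$ is nonempty and omits node $1$, so $1\le d(u_T)\le d(o)-1$. Put

$$M=\langle o-\bar x,u_T-\bar x\rangle_0/\lambda_0=d(u_T)+O(\omega).$$

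Give the coordinate $c_j$ weight $M/\lambda_j$ for $j\ge1$, and every other coordinate weight $1$. In the resulting inner product, every vertex $v$ satisfies

$$\langle o-\bar x,v-\bar x\rangle=M(c_0(v)-\lambda_0)+\langle o-\bar x,v-\bar x\rangle_0=d(v)-M(1-c_0(v))+O(\omega).\tag{3}$$

For $v=u_T$ this quantity is exactly $0$, by the choice of $M$.

*The objective.* Let $f_0(x)=\frac12\|x-x^*\|^2$ in this norm. For $j\le T$, the differential $df_0(x_j)$ has coefficient $-M(1+\eta)$ on each of $c_j,\dots,c_T$. All its other coefficients are $O(\omega)$. Define the linear form

$$\ell_j(x)=\omega^{3/4}(\mathbf 1-2u_j)^\top x+\theta_j\,c_{j-1}(x).$$

Here $\theta_1=0$. For $j\ge2$, choose $\theta_j$ so that $df_0(x_j)+\ell_j$ vanishes on $u_{j-1}-x_j$. That vector is zero on $c_j,\dots,c_T$ and equals $1-O(\omega)$ on $c_{j-1}$, so $\theta_j=O(\omega^{3/4})$.

The coordinate $c_j$ is $0$ at $x_j$. It is at least $\lambda_j$ at all later points, including $x^*$. So these points are at distance at least $\sqrt{M\lambda_j}\ge2r$ from $x_j$, where $r=\sqrt{M\omega}/2$.

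Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Set

$$f(x)=f_0(x)+\sum_{j=1}^T\chi\big(\|x-x_j\|^2/r^2\big)\,\ell_j(x-x_j).$$

All weights are at least $1$, so $\ell_j$ has dual norm $O(\omega^{3/4})$. The Hessian of the sum therefore has norm $O(\omega^{3/4}/r)=O(\omega^{1/4})$, and $\kappa\le2$ for small $\omega$.

Moreover, $df(x_j)=df_0(x_j)+\ell_j$ for $j\le T$, and $f=f_0$ near $\bar x$ and near $x^*$. In particular, $x^*$ is the minimizer.

*The FW-steps.* Let $j\le T$ and let $v$ be a vertex. If the simplex part of $v$ is $e_i$ with $i\ge j$, then

$$df(x_j)(v)=-M(1+\eta)+\omega^{3/4}\big(\|v-u_j\|_1-\|u_j\|_1\big)+O(\omega).$$

On all other vertices, and on $x_j$ itself, $df(x_j)$ takes values $O(\omega^{3/4})$. So $u_j$ is the unique FW-vertex, and the FW slope is $-M+O(\omega^{3/4})$.

The smallest face containing $x_j$ has $c_j=\dots=c_T=0$, so the away slope is $O(\omega^{3/4})$. AFW-2 therefore moves toward $u_j$. The line search stops at $x_{j+1}$, because $df(x_{j+1})$ vanishes on $u_j-x_{j+1}$. For $j<T$ this holds by the choice of $\theta_{j+1}$, and for $j=T$ by (3).

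*The away-step.* The gradient at $\bar x$ is $\eta(o-\bar x)$. By (3), its unique maximizing vertex is $o$. This vertex belongs to the smallest face containing $\bar x$, because $\bar x$ lies strictly between $o$ and $x^*$.

The away slope is $-\eta(d(o)+O(\omega))$, and the FW slope is at least $-\eta(M+O(\omega))$. Since $M\le d(o)-1+O(\omega)$, the away-step is chosen. Its ray passes through $x^*$, so $x_{2k+2}=x^*$.

*Removing the weights.* The weights are positive rationals. Scale them to integers and repeat each coordinate that many times, tying the copies together by equalities. The image is an SLP, and its standard norm is a multiple of the weighted one. This map preserves $\kappa$, all cardinalities, and the run of AFW-2. ∎

### Proof of Theorem 1(b)

Each step involves one new vertex. So $x_t$ lies in the affine hull of $r\le t$ affinely independent vertices $v_1,\dots,v_r$. Let $\mathcal Q$ be the intersection of this hull with $\mathcal P$.

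The affine coefficients of a vertex $z$ of $\mathcal Q$ solve a nonsingular $r\times r$ system with binary matrix and integer right side. By Cramer's rule and Hadamard's inequality, $qz$ is integral for some positive integer $q\le r^{r/2}$. Lemma 1 gives $\operatorname{card}(z)\le q$. Finally, $x_t$ is a convex combination of at most $r$ vertices of $\mathcal Q$. ∎

### Proof of Theorem 3

We use Proposition 1.39 of [18]. Given rationals $\xi_1,\dots,\xi_r$ and $0<\zeta<1$, it finds in polynomial time an integer $1\le q\le2^{r(r+1)/4}\zeta^{-r}$ such that every $q\xi_i$ is within $\zeta$ of an integer.

*The hidden cone.* Take a smallest decomposition of $x^*$, and let the columns of $U$ be the lifts of its vertices. Then $U$ is binary and has at most $s$ columns, which are linearly independent. Let $V$ be their span and $\mathcal U$ their cone. The algorithm knows none of these objects.

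Put $G=(s+1)!$. Choose an invertible square submatrix of $U$ using all its columns. By Cramer's rule, $V$ is defined by equations $\langle h,X\rangle=0$, and $\mathcal U$ is cut out of $V$ by inequalities $\langle h,X\rangle\ge0$. Each $h$ has at most $s+1$ nonzero entries, and these are minors of $U$ up to sign.

Counting each equation as two inequalities, we obtain a family $\mathcal H$ of integer vectors with $\|h\|_1\le G$ such that

$$\mathcal U=\{X:\langle h,X\rangle\ge0\ \text{ for all }h\in\mathcal H\}.$$

Let $r_0=O(s\log s)$ be the largest integer $r$ with $2^r\le(r+1)^s$. Set

$$\delta=\frac1{4G},\qquad Q=2^{r_0^2}\Big(\frac{2r_0}\delta\Big)^{r_0},\qquad\Gamma=\frac{2(r_0+1)Q}\delta.$$

Then $\log\Gamma=O(s^2\log^2s)$. If $\Gamma\nu\ge1$, any vertex is a valid output. So assume $\Gamma\nu<1$.

*Rounding one vector.* Let $Y$ be a rational vector within $\ell_\infty$ distance $1/\Gamma$ of $V$. We claim that one can find in polynomial time an integer $1\le q\le Q$ and an integer vector $Z$ with

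$$\|qY-Z\|_\infty\le\delta.\tag{4}$$

Start with $I=\emptyset$ and $q=1$. While some $qY_i$ is farther than $\delta$ from the integers, add $i$ to $I$, and recompute $q$ by applying [18] to the coordinates in $I$ with $\zeta=\delta/(2r_0)$.

We show by induction that the rows of $U$ indexed by $I$ have distinct subset sums. There are at most $(|I|+1)^s$ possible sums, so this forces $|I|\le r_0$ and $q\le Q$. (This is the counting bound for dissociated sets; see [19].)

Suppose that adding $i$ destroys the property. Then row $i$ is a $\{0,\pm1\}$-combination of the rows already in $I$, and every vector of $V$ satisfies the same relation among its coordinates. Hence the distance from $qY_i$ to the integers was at most

$$r_0\zeta+(r_0+1)Q/\Gamma=\delta,$$

contradicting the choice of $i$. So the loop ends after at most $r_0$ additions, and rounding $qY$ gives (4).

*Splitting $\hat x$.* Put $E_1=\hat x$. While $e_j:=\|E_j\|_\infty>\Gamma\nu$, apply (4) to $Y=E_j/e_j$ to obtain $q_j$ and $Z_j$, and set

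$$\theta_j=e_j/q_j,\qquad E_{j+1}=E_j-\theta_jZ_j.$$

We verify by induction that all $Z_j$ lie in $V$. If $Z_1,\dots,Z_{j-1}$ do, then $E_j-(\hat x-\hat x^*)\in V$. So $Y$ is within $\nu/e_j\le1/\Gamma$ of $V$, and the rounding claim applies.

Now let $h\in\mathcal H$ be orthogonal to $Z_1,\dots,Z_{j-1}$. Then $\langle h,E_j\rangle=\langle h,\hat x\rangle\ge-G\nu$, and by (4),

$$\langle h,Z_j\rangle\ge-GQ/\Gamma-G\delta\ge-\tfrac12.$$

Since the left side is an integer,

$$h\in\mathcal H\ \text{ and }\ h\perp Z_1,\dots,Z_{j-1}\quad\Longrightarrow\quad\langle h,Z_j\rangle\ge0.\tag{5}$$

Applying (5) to both signs of the equations defining $V$ gives $Z_j\in V$.

Wherever $Y$ equals $0$ or $\pm1$, the vectors $Z_j$ and $q_jY$ agree. So at a coordinate where $|E_j|$ is largest, $Z_j$ is nonzero while all later $E_i$ and $Z_i$ vanish. The $Z_j$ are therefore linearly independent, and the loop runs $r\le s$ times.

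We also have $\|Z_j\|_\infty=q_j$, and $q_{j+1}\theta_{j+1}=e_{j+1}\le\delta\theta_j$ for $j<r$. The mass coordinate is largest in $E_1$, so it vanishes in all later $E_j$.

*Moving the pieces into the cone.* Define

$$X_1=Z_1,\qquad X_j=2Gq_jX_{j-1}+Z_j.$$

Fix $h\in\mathcal H$. Before the first index $j$ with $\langle h,Z_j\rangle\ne0$, we have $\langle h,X_j\rangle=0$. At that index, $\langle h,X_j\rangle\ge1$ by (5). At each later index, $\langle h,X_j\rangle\ge2Gq_j-Gq_j\ge1$.

Hence every $X_j$ lies in $\mathcal U$. It is an integer vector with $\|X_j\|_\infty\le(3GQ)^s$, and it is nonzero because the $Z_j$ are independent. With the convention $q_{r+1}\theta_{r+1}=0$,

$$\hat x-E_{r+1}=\sum_{j=1}^r\theta_jZ_j=\sum_{j=1}^r\big(\theta_j-2Gq_{j+1}\theta_{j+1}\big)X_j.\tag{6}$$

Each coefficient on the right is at least $\theta_j(1-2G\delta)=\theta_j/2>0$.

*Decomposing the pieces.* Each $X_j$ equals $q\hat y$, where $y\in\mathcal P$ has cardinality at most $s$, the vector $qy$ is integral, and $\log q=O(s^3\log^2s)$. Lemma 4 decomposes it exactly with $O(s^6\log s\log(2n))$ oracle calls.

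Substituting these $r\le s$ decompositions into (6) gives a nonnegative combination of $O(s^7\log s\log(2n))$ lifted vertices. It has mass $1$ and lies within $\|E_{r+1}\|_\infty\le\Gamma\nu$ of $\hat x$.

All numbers involved are rationals of polynomial length. In particular, each weight $\phi_k$ in Algorithm 1 is a product of at most $630s^3L$ such rationals. So the running time is polynomial. ∎
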